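# How Close to Gradient×Input Do the Axioms Force an Attribution to Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axioms are a common way to narrow down the choice of a feature attribution method. Taimeskhanov and Garreau showed that every complete, sensitive, linear method that is $L$-Lipschitz in the model lies within $LMd/2$ of Gradient×Input. Here $d$ is the number of features and $M$ bounds the Hessian. We ask what the true distance is, and which axiom is responsible for it. With `Linearity` alone, together with the correct treatment of additive terms, the order $LMd$ is optimal. With `Sensitivity` in place of `Linearity`, the optimal order is $LMd^{3/4}$. With both, it is $LM\sqrt d$, so the root-mean-square error per feature does not grow with the dimension. For ReLU networks whose gradient varies by at most $G$, the optimal order is $LGd^{1/4}$, and it drops to $LG$ when the network is convex. We also determine, for every individual model and up to a factor $\sqrt{\pi/2}$, the largest attribution that a sensitive, linear, Lipschitz method can give it.

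## 1 Introduction

Feature attribution methods explain a prediction by giving a score to each input feature. There is rarely a ground truth for these scores, so methods are often justified by the axioms they satisfy [2]. It is then important to know how much freedom the axioms leave.

Taimeskhanov and Garreau [1] argue that they leave little. On $[0,1]^d$, they prove that any `complete`, `sensitive`, `linear` method that is $L$-Lipschitz in the model differs from *Gradient×Input* by at most $LMd/2$ in Euclidean norm. However, when the partial derivatives are of order one, *Gradient×Input* itself has norm $O(\sqrt d)$. For fixed $L$ and $M$, the error bound therefore exceeds the main term in high dimension. The bound also degenerates for ReLU networks, since the Hessians of their mollifications blow up.

This paper finds the exact order of the error, for smooth and non-smooth models. Our **main contributions** are the following:

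- We determine the worst-case distance to *Gradient×Input*, up to absolute constants, for three sets of axioms and three classes of models (Th. 2.1).
- We show that `Sensitivity` strengthens Lipschitz continuity, even for nonlinear methods (Th. 3.1). For linear methods, we characterize the gain model by model (Th. 3.2).
- We construct methods that attain every rate. One of them is nonlinear and shows that the exponent $3/4$ is optimal (Prop. 4.2).

Proofs are collected in Appendix A.

### 1.1 Related work

**Attributions and Gradient×Input.** Ancona et al. [3] and Hesse et al. [4] identify networks on which specific methods reduce to *Gradient×Input*. The closest result to ours is [1, Th. 2.1]. To our knowledge, it is the only earlier bound covering all Lipschitz methods that satisfy the axioms. Disagreement between methods is documented empirically in [5], and is related to feature interactions, for particular methods, in [6].

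**Stability under model perturbations.** Lin, Covert and Lee [7] bound the Lipschitz constant of Shapley, Banzhaf and leave-one-out attributions by $2\sqrt d$. For the Shapley value we need the dimension-free bound $\pi$. A bound of this type also appears in [8, Sec. 5], and we claim no novelty for it. These works estimate the constant of a given method, whereas we study what a given constant implies about an unknown method.

**Mathematical tools.** We use McShane's extension formula [9], the little Grothendieck inequality [10], and Pietsch's separation argument [11]. Our treatment of convex models follows the usual proof of the convex Poincaré inequality [12]. The model $f_2$ below adapts the classical example showing that dimension-free concentration on the discrete cube requires convexity [13]. Our nonlinear method stabilizes a maximizer by averaging over perturbed objectives, an idea familiar from perturbed optimizers [14].

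## 2 Distance to Gradient×Input

### 2.1 Axioms

Let $\mathcal X=[0,1]^d$. Let $\mathcal F$ be either the space of bounded functions on $\mathcal X$ or the space of continuous ones. All results hold for both choices. We fix an input $x$ and a baseline $x'$ in $\mathcal X$, and write $\phi(f)\in\mathbb R^d$ for the attribution of $f$ at $x$.

The point $y^{(s,j)}$ is $y$ with its $j$-th coordinate set to $s$. For $S\subset[d]=\{1,\dots,d\}$, let $\mathcal N_S\subset\mathcal F$ be the subspace of models that do not depend on the features in $S$, and write $\mathcal N_j=\mathcal N_{\{j\}}$. Let $\mathcal A\subset\mathcal F$ be the subspace of *additive* models $y\mapsto\sum_jg_j(y_j)$.

**Definition 2.1 (Axioms [1, 2]).** A method $\phi:\mathcal F\to\mathbb R^d$ is

- `complete` if $\sum_j\phi(f)_j=f(x)-f(x')$ for all $f$;
- `sensitive` if $\phi(f)_j=0$ whenever $f\in\mathcal N_j$;
- `linear` if it is a linear map;
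- $L$-Lipschitz if $\|\phi(f)-\phi(g)\|_2\le L\|f-g\|_\infty$ for all $f,g$.

To study `Sensitivity` and `Linearity` separately, we keep the one consequence of the axioms that makes *Gradient×Input* appear. It corresponds to translation covariance in cooperative game theory.

**Definition 2.2 (Covariance).** A method is `covariant` if, for every $f\in\mathcal F$ and every additive $g\in\mathcal A$,
$$\phi(f+g)_j=\phi(f)_j+g_j(x_j)-g_j(x'_j)\qquad(j\in[d]).$$
It is *$L$-admissible* if it is `complete`, `covariant` and $L$-Lipschitz.

A `complete`, `sensitive` method gives the whole output difference of a one-feature model to that feature [1, Prop. 2.1]. If it is also `linear`, it is therefore `covariant`. Hence the methods of [1, Th. 2.1] are exactly the $L$-admissible methods that are both `sensitive` and `linear`.

### 2.2 Optimal rates

For a slope $a\in\mathbb R^d$, define
$$D(\phi,f,a):=\|\phi(f)-a\odot(x-x')\|_2,$$
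where $\odot$ is the entrywise product. For $a=\nabla f(x_0)$, this is the distance to *Gradient×Input* considered in [1]. We study three classes of models.

- **Smooth:** $f\in C^2(\mathcal X)$ and $a=\nabla f(x_0)$ for some $x_0\in\mathcal X$. We set $M:=\max_y\|\nabla^2f(y)\|_{\rm op}$.
- **Lipschitz:** $f$ is Lipschitz and $a$ is arbitrary. We set $G:=\operatorname{Lip}(f-\langle a,\cdot\rangle)$, for the Euclidean norm.
- **Convex:** as in the Lipschitz case, with $f$ convex.

For a ReLU network with slopes $a_P$ on its linear regions, and $a=a_{P_0}$, we have $G=\max_P\|a_P-a_{P_0}\|_2$.

**Theorem 2.1 (Optimal distance to Gradient×Input).** *Let $d\ge2$.*

*(i) If $\phi$ is $L$-admissible and satisfies the axioms in a row of the table, then $D(\phi,f,a)$ is at most the corresponding entry.*

| Axioms | Smooth | Lipschitz | Convex |
|---|---|---|---|
| `Linearity` | $\frac12LMd$ | $\frac12LG\sqrt d$ | $\frac12LG\sqrt d$ |
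| `Sensitivity` | $\frac12LMd^{3/4}$ | $\frac12LGd^{1/4}$ | $\frac12LGd^{1/4}$ |
| Both | $LM\sqrt d$ | $\frac12LGd^{1/4}$ | $\sqrt{\pi/2}\,LG$ |

*(ii) There is an absolute constant $c>0$ with the following property. For all $L\ge4$, all $x,x'$ and each cell, there are two methods $\phi^+,\phi^-$ of that row and a non-affine model $f$ of that column such that*
$$\|\phi^+(f)-\phi^-(f)\|_2\ge c\times(\text{entry}).$$
*In the last two columns, $f$ can be taken to be a ReLU network, and the inequality holds for every $a$ with $\|a\|_2\le\operatorname{Lip}(f)$. This includes every local slope $a_P$.*

By the triangle inequality, one of $\phi^\pm(f)$ is at distance at least $c/2$ times the entry from any given vector. Thus **all nine rates are optimal, and no other reference attribution improves on them.**

The top-left entry is the bound of [1]. Its proof applies `Sensitivity` only to one-feature models, and the first row shows that such an argument cannot give a better order. The last row supports the thesis of [1] in high dimension: the root-mean-square error per feature is at most $LM$.

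## 3 Upper bounds: what Sensitivity adds to continuity

### 3.1 Warm-up: two estimates that fall short

Let $R(y)=f(y)-f(x_0)-\langle\nabla f(x_0),y-x_0\rangle$ be the Taylor remainder of a smooth model. By `Covariance`, we must bound $\|\phi(R)\|_2$.

Comparing $R$ with $0$ gives $L\|R\|_\infty\le LMd/2$. Alternatively, we can compare $R$ with a model that ignores feature $j$, which gives
$$|\phi(R)_j|\le L\operatorname{dist}(R,\mathcal N_j)=O(LM\sqrt d).$$
Here and below, distances between models are taken in the sup norm. Summing the squares gives $O(LMd)$ again.

We improve on this in two ways. Applying the two estimates to different parts of $R$ gives $d^{3/4}$. Exchanging the sum over features with the supremum over inputs gives $\sqrt d$, and this step uses `Linearity`.

### 3.2 General methods

Let $d_H(y,z)$ be the number of coordinates in which $y$ and $z$ differ.

**Theorem 3.1 (Sensitivity + Lipschitz continuity).** *Let $\phi$ be `sensitive` and $L$-Lipschitz. Suppose that $r,\tau\ge0$ and $f\in\mathcal F$ satisfy $|f(y)-f(z)|\le r+\tau d_H(y,z)$ for all $y,z$. Then*
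$$\|\phi(f)\|_2\le\frac L2\big(r+\tau\sqrt d\big).$$

**Corollary 3.1 (Changes of $\sqrt d$ features).** *Let $\omega_k(f):=\sup\{|f(y)-f(z)|:d_H(y,z)\le k\}$. Every `sensitive`, $L$-Lipschitz method satisfies*
$$\|\phi(f)\|_2\le L\,\omega_{\lceil\sqrt d\rceil}(f)\qquad\text{and}\qquad\|\phi(f)\|_2\le\tfrac12Ld^{1/4}\operatorname{Lip}(f).$$

The first inequality says that **an attribution can be large only if changing about $\sqrt d$ features can change the output by a comparable amount.** Lipschitz continuity alone gives this statement with $d$ features.

### 3.3 Linear methods

For linear methods, the right quantity is a quotient of the factorization norm $\gamma_2$ (see [10]).

**Definition 3.1 (Attribution seminorm).** For $f\in\mathcal F$, let $\Gamma(f)$ be the infimum of $\sup_y\|F(y)\|_2$ over all $m\ge1$, all $F\in\mathcal F^m$, and all $v_1,\dots,v_d$ in the unit ball of $\mathbb R^m$ such that
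$$f-\langle v_j,F\rangle\in\mathcal N_j\qquad(j\in[d]).$$

Informally, a single bounded vector-valued model $F$ must reproduce the effect of each feature, when read in a direction assigned to that feature. Taking $F=f$ shows that $\Gamma(f)\le\|f\|_\infty$.

**Theorem 3.2 (Largest attribution of a given model).** *For every $f\in\mathcal F$,*
$$\Gamma(f)\le\sup_\phi\|\phi(f)\|_2\le\sqrt{\pi/2}\;\Gamma(f),$$
*where $\phi$ ranges over the `sensitive`, `linear`, $1$-Lipschitz methods.*

So every such method is also Lipschitz for $\Gamma$, and up to the factor $\sqrt{\pi/2}$, no smaller seminorm works with the same constant. `Completeness` is not imposed here. Choosing $F=(f-c_j)_{j\in[d]}$ and the standard basis $v_j=e_j$ gives the following consequence.

**Corollary 3.2 (Poincaré-type inequality).** *Let $\phi$ be `sensitive`, `linear` and $L$-Lipschitz. For all $f\in\mathcal F$ and all $c_j\in\mathcal N_j$,*
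$$\|\phi(f)\|_2^2\le\frac\pi2L^2\sup_{y\in\mathcal X}\sum_{j=1}^d\big(f(y)-c_j(y)\big)^2.$$

The supremum is now outside the sum. Each partial derivative of $R$ may reach order $M\sqrt d$ somewhere, but at any one point the whole gradient has norm at most $M\sqrt d$.

## 4 Lower bounds: admissible methods that disagree

### 4.1 Perturbing the Shapley value

For a game $h:\{0,1\}^n\to\mathbb R$, we use Owen's formula for the Shapley value [15]:
$$\operatorname{Sh}(h)_j=\int_0^1\mathbb E\big[h(B_t^{(1,j)})-h(B_t^{(0,j)})\big]\,dt,\tag{1}$$
where $B_t$ has independent Bernoulli$(t)$ coordinates. Its entries sum to $h(\mathbf 1)-h(\mathbf 0)$.

**Lemma 4.1 (Shapley values of bounded games).** $\|\operatorname{Sh}(h)\|_2\le\pi\|h\|_\infty$.

Consequently the baseline Shapley method
$$\phi^0(f):=\operatorname{Sh}\big(b\mapsto f(x'+b\odot(x-x'))\big)$$
is $\pi$-admissible, `sensitive` and `linear`.

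Call $\psi:\mathcal F\to\mathbb R^d$ a *redistribution* if it is $9$-Lipschitz, its entries always sum to zero, and $\psi(f+g)=\psi(f)$ for all $g\in\mathcal A$. For $L\ge4$ we have $\pi+L/5\le L$, so the two methods
$$\phi^\pm:=\phi^0\pm\frac L{45}\,\psi\tag{2}$$
are $L$-admissible. They inherit `Sensitivity` and `Linearity` whenever $\psi$ has them. It remains to find redistributions that are large on suitable models.

### 4.2 Linear methods

Let $n$ be the largest power of $4$ with $2n\le d$, so that $n>d/8$. Let $u$ denote the first $n$ features and $v$ the next $n$. We write $f(u,v)$ for the value of $f$ when the remaining features are zero. Our test models ignore those remaining features. Define
$$\psi_1(f):=\big(f(\mathbf 1,\mathbf 1)-f(\mathbf 1,\mathbf 0)-f(\mathbf 0,\mathbf 1)+f(\mathbf 0,\mathbf 0)\big)(e_1-e_2),$$
$$\psi_2(f):=\Big(\operatorname{Sh}\big(f(\cdot,\mathbf 1)-f(\cdot,\mathbf 0)\big),\ -\operatorname{Sh}\big(f(\mathbf 1,\cdot)-f(\mathbf 0,\cdot)\big),\ 0,\dots,0\Big).$$

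**Proposition 4.1 (Linear redistributions).** *The maps $\psi_1,\psi_2$ are `linear` redistributions, and $\psi_2$ is `sensitive`. The model $f_1=\frac12\|u+v\|_2^2$ satisfies*
$$\|\psi_1(f_1)\|_2=\sqrt2\,n,\qquad\|\psi_2(f_1)\|_2=\sqrt{2n}.$$
*If $n\ge4$, there is also a model $f_2$ with $\operatorname{Lip}(f_2)\le3$ and $\|\psi_2(f_2)\|_2\ge\frac34n^{1/4}$.*

**Remark 4.1.** Suppose that $d=2n$, $x=\mathbf 1$ and $x'=\mathbf 0$. Then $\psi_2$ is the difference between two asymmetric Shapley values [16], one placing the group $v$ first and the other placing $u$ first. So the rates in the last row of the table already occur between existing methods.

### 4.3 Nonlinear methods

Let $H$ be an $n\times n$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=nI$. Set
$$f_3:=\tfrac12\|u+n^{-1/2}Hv\|_2^2.$$

**Proposition 4.2 (A nonlinear redistribution).** *If $n\ge4$, there is a `sensitive` redistribution $\psi_3$ with $\|\psi_3(f_3)\|_2=n^{3/4}/32$.*

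The idea is as follows. Making $f_3$ ignore $k$ of the features in $u$ requires a perturbation of size at least of order $\sqrt{nk}$. Hence models within a small multiple of $n^{3/4}$ of $f_3$ ignore fewer than $\sqrt n$ of these features. We give each feature in $u$ a score of order $\pm n^{1/4}$ and switch off the ignored ones.

Switching them off separately could cost a factor $n^{1/4}$ in the Lipschitz constant. We instead select them jointly, through the Shapley value of an auxiliary game, which by Lemma 4.1 costs only a factor $\pi$.

## 5 Conclusion

We determined how far an axiomatic attribution can be from *Gradient×Input*. For smooth models, the exponent of $d$ is $1$ under `Linearity`, $3/4$ under `Sensitivity`, and $1/2$ under both. For ReLU networks, the full set of axioms gives the exponent $1/4$, and convexity removes the dependence on $d$.

As in [1], the bounds concern methods that are Lipschitz in the sup norm, which excludes methods that evaluate exact derivatives at a point or along a line. Three questions remain open: the optimal absolute constants, the size of the ReLU networks needed to attain the rates, and a version of Th. 3.2 that incorporates `Completeness`.

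## A Proofs of main results

For $g\in\mathcal F$, define the midrange along feature $j$ by
$$\operatorname{mid}_jg(y):=\tfrac12\Big(\sup_sg(y^{(s,j)})+\inf_sg(y^{(s,j)})\Big).$$
It belongs to $\mathcal N_j$, because suprema and infima over some of the coordinates preserve boundedness and, by compactness, continuity.

### A.1 Proof of Theorem 3.1

Set $g(y):=\inf_z\{f(z)+\tau d_H(y,z)\}$. Equivalently,
$$g(y)=\min_{S\subset[d]}\Big(\tau|S|+\inf\{f(z):z=y\text{ outside }S\}\Big),$$
so $g\in\mathcal F$. The hypothesis gives $f-r\le g\le f$. Hence $\tilde g:=g+r/2$ satisfies $\|f-\tilde g\|_\infty\le r/2$.

By the triangle inequality for $d_H$, changing one coordinate changes $\tilde g$ by at most $\tau$. Thus $\|\tilde g-\operatorname{mid}_j\tilde g\|_\infty\le\tau/2$, and `Sensitivity` gives
$$|\phi(\tilde g)_j|=|\phi(\tilde g)_j-\phi(\operatorname{mid}_j\tilde g)_j|\le L\tau/2.$$
Therefore $\|\phi(f)\|_2\le Lr/2+\|\phi(\tilde g)\|_2\le L(r+\tau\sqrt d)/2$. ∎

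### A.2 Proof of Corollary 3.1

Let $k=\lceil\sqrt d\rceil$. Changing at most $k$ coordinates at a time gives
$$|f(y)-f(z)|\le\omega_k(f)\big(1+d_H(y,z)/k\big).$$
The first bound is Th. 3.1 with $r=\omega_k(f)$ and $\tau=\omega_k(f)/k$.

For the second, note that on $\mathcal X$,
$$\|y-z\|_2\le\sqrt{d_H(y,z)}\le\tfrac12\big(d^{1/4}+d^{-1/4}d_H(y,z)\big).$$
Apply Th. 3.1 with $r=\frac12d^{1/4}\operatorname{Lip}(f)$ and $\tau=\frac12d^{-1/4}\operatorname{Lip}(f)$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** We use the real little Grothendieck inequality [10, Sec. 5]. If $K$ is a compact Hausdorff space and $T$ is a bounded linear map from $C(K)$ to a Hilbert space, then for all $F_1,\dots,F_m\in C(K)$,
$$\sum_k\|TF_k\|^2\le\frac\pi2\|T\|^2\Big\|\sum_kF_k^2\Big\|_\infty.$$
This applies to both choices of $\mathcal F$, since the bounded functions on a set are the continuous functions on its Stone–Čech compactification.

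Let $F$ and $v_j$ be as in Definition 3.1. `Sensitivity` and `Linearity` give $\phi(f)_j=\sum_kv_{j,k}\,\phi(F_k)_j$. By Cauchy–Schwarz, $\phi(f)_j^2\le\sum_k\phi(F_k)_j^2$. Summing over $j$,
$$\|\phi(f)\|_2^2\le\sum_k\|\phi(F_k)\|_2^2\le\frac\pi2\sup_y\|F(y)\|_2^2.$$

**Lower bound, first step (duality).** For $h=(h_1,\dots,h_d)\in\mathcal F^d$, let $p(h)$ be the infimum of
$$\max_j\|v_j\|_2\cdot\sup_y\|F(y)\|_2$$
over all $m$, $F\in\mathcal F^m$ and $v_j\in\mathbb R^m$ with $h_j-\langle v_j,F\rangle\in\mathcal N_j$ for every $j$.

The function $p$ is finite and absolutely homogeneous. To see that it is subadditive, rescale a near-optimal representation of $h$ so that $\max_j\|v_j\|_2^2$ and $\sup_y\|F(y)\|_2^2$ are both at most $p(h)+\varepsilon$. Do the same for $h'$, and concatenate the two representations. This gives $p(h+h')\le p(h)+p(h')+2\varepsilon$.

So $p$ is a seminorm, and $p(f,\dots,f)=\Gamma(f)$. By Hahn–Banach, there are linear functionals $\mu_1,\dots,\mu_d$ on $\mathcal F$ such that
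$$\sum_j\mu_j(f)=\Gamma(f),\qquad\Big|\sum_j\mu_j(h_j)\Big|\le p(h)\quad\text{for all }h.\tag{3}$$
Applying (3) to tuples with a single nonzero entry shows that $\mu_j$ is bounded and vanishes on $\mathcal N_j$.

**Second step (weights).** For $t\in\mathbb R^d$, let $N(t)$ be the norm of the functional $\sum_jt_j\mu_j$. Take $t^1,\dots,t^m\in\mathbb R^d$, functions $g_k\in\mathcal F$ with $\|g_k\|_\infty\le1$, and a unit vector $\beta\in\mathbb R^m$. Apply (3) to $h_j=\langle v_j,F\rangle$, where $F=(\beta_kg_k)_k$ and $v_j=(t_j^k)_k$. Taking the supremum over the $g_k$ and $\beta$ yields
$$\sum_kN(t^k)^2\le\max_j\sum_k(t^k_j)^2.$$

As the finite family $(t^k)$ varies, the vectors
$$\Big(\sum_k\big[(t_j^k)^2-N(t^k)^2\big]\Big)_{j\in[d]}$$
form a convex cone. By the last inequality, this cone misses the open negative orthant. Separating the two sets gives a probability vector $q$ with
$$N(t)^2\le\sum_jq_jt_j^2\qquad\text{for all }t.\tag{4}$$

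**Last step (the method).** If $q_j=0$, then $\mu_j=0$ by (4), and we set $\phi(\cdot)_j=0$. Otherwise we set $\phi(\cdot)_j=\mu_j/\sqrt{q_j}$. This method is `linear` and `sensitive`. By (4), $|\langle w,\phi(g)\rangle|\le\|w\|_2\|g\|_\infty$ for all $w$ and $g$, so it is $1$-Lipschitz. Finally,
$$\|\phi(f)\|_2\ge\sum_j\sqrt{q_j}\,\phi(f)_j=\Gamma(f).\qquad∎$$

### A.4 Proof of Theorem 2.1(i)

By `Covariance`, $D(\phi,f,a)=\|\phi(R)\|_2$ for $R=f-\langle a,\cdot\rangle-b$ and any constant $b$. In the smooth case, we choose $b$ so that $R(x_0)=0$. Then
$$\|R\|_\infty\le Md/2,\qquad\sup_y\|\nabla R(y)\|_2\le M\sqrt d.\tag{5}$$
In the other two cases, we choose $b$ so that $R$ vanishes at the center of $\mathcal X$. Then $\|R\|_\infty\le G\sqrt d/2$.

The first row follows from $\|\phi(R)\|_2\le L\|R\|_\infty$. The second row and the middle entry of the last row follow from Cor. 3.1 and (5). Two entries remain.

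**Smooth models, both axioms.** The oscillation of $s\mapsto R(y^{(s,j)})$ on $[0,1]$ is at most
$$\int_0^1|\partial_jR(y^{(s,j)})|\,ds\le|\partial_jR(y)|+M\int_0^1|s-y_j|\,ds\le|\partial_jR(y)|+\frac M2.$$
With $c_j=\operatorname{mid}_jR$, we obtain
$$\Big(\sum_j(R(y)-c_j(y))^2\Big)^{1/2}\le\frac12\|\nabla R(y)\|_2+\frac{M\sqrt d}4\le\frac34M\sqrt d.$$
The claim follows from Cor. 3.2, since $\frac34\sqrt{\pi/2}<1$.

**Convex models, both axioms.** The formula $y\mapsto\inf_{z\in\mathcal X}\{R(z)+G\|y-z\|_2\}$ extends $R$ to a convex $G$-Lipschitz function on $\mathbb R^d$. Hence $R$ has, at each $y\in\mathcal X$, a subgradient $\xi$ with $\|\xi\|_2\le G$. With $c_j(y)=\min_sR(y^{(s,j)})$, the subgradient inequality gives
$$0\le R(y)-c_j(y)\le|\xi_j|.$$
Cor. 3.2 then gives $\|\phi(R)\|_2\le\sqrt{\pi/2}\,LG$. ∎

### A.5 Proof of Lemma 4.1

For $0<t<1$, the variables $\chi_j=(B_{t,j}-t)/\sqrt{t(1-t)}$ are orthonormal. The integrand in (1) equals $\mathbb E[h(B_t)\chi_j]/\sqrt{t(1-t)}$. By Bessel's inequality,
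$$\|\operatorname{Sh}(h)\|_2\le\|h\|_\infty\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\|h\|_\infty.\qquad∎$$

### A.6 Proof of Proposition 4.1

Both maps are linear and vanish on $\mathcal A$. Their Lipschitz constants are at most $4\sqrt2$ and, by Lemma 4.1, $2\sqrt2\,\pi<9$.

The entries of $\psi_1$ sum to zero. The two Shapley vectors in $\psi_2$ have the same sum, namely the mixed difference that defines $\psi_1$, so the entries of $\psi_2$ sum to zero as well. If $f$ ignores a feature, that feature is a null player of the corresponding game. Hence $\psi_2$ is `sensitive`.

Modulo $\mathcal A$, the model $f_1$ equals $\langle u,v\rangle$. Therefore $\psi_1(f_1)=n(e_1-e_2)$ and $\psi_2(f_1)=(\mathbf 1,-\mathbf 1,0,\dots,0)$.

Now let $n\ge4$. Choose $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_i=0$, and let $\theta$ be the projection of $\mathbb R$ onto $[-2\sqrt n,2\sqrt n]$. For $u,v\in\{0,1\}^n$, set
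$$h(u):=n^{-1/4}\theta(\langle\sigma,u\rangle),\qquad f_2(u,v):=h(u)\cdot\frac1n\sum_iv_i.$$
If $u$ and $u'$ differ in $k$ coordinates, then
$$|h(u)-h(u')|\le n^{-1/4}\min(k,4\sqrt n)\le2\sqrt k=2\|u-u'\|_2.$$
Since $|h|\le2n^{1/4}$, it follows that
$$|f_2(u,v)-f_2(u',v')|\le2\|u-u'\|_2+2n^{-1/4}\|v-v'\|_2.$$
So $f_2$ is $3$-Lipschitz on $\{0,1\}^{2n}$. McShane's formula $y\mapsto\min_z\{f_2(z)+3\|y-z\|_2\}$, with $z$ ranging over the vertices, extends it to $[0,1]^{2n}$ with the same bound.

The first block of $\psi_2(f_2)$ is $\operatorname{Sh}(h)$. Fix $j$ and $t$, and put $W=\sum_{i\ne j}\sigma_i(B_{t,i}-t)$. Then
$$\sigma_j\big[h(B_t^{(1,j)})-h(B_t^{(0,j)})\big]=n^{-1/4}\sigma_j\big[\theta(W+(1-t)\sigma_j)-\theta(W-t\sigma_j)\big].$$
This quantity is nonnegative, and it equals $n^{-1/4}$ when $|W|\le\sqrt n$. The variable $W$ is centered with variance at most $n/4$, so this event has probability at least $3/4$. By (1), $|\operatorname{Sh}(h)_j|\ge\frac34n^{-1/4}$ for every $j\le n$, which proves the claim. ∎

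### A.7 Proof of Proposition 4.2

Set
$$K=\sqrt n,\qquad\tau=\frac{n^{1/4}}{32},\qquad r=\frac{n^{3/4}}{16}.$$
Then $K$ is an integer and $\tau K=\tau\sqrt n=r/2$.

**First step (the cost of ignoring features).** For $S\subset[n]$, define
$$\delta_f(S):=\operatorname{dist}(f,\mathcal N_S+\mathcal A).$$
We have $\delta_f(\emptyset)=0$, and we claim that:

- (a) $|\delta_f(S)-\delta_g(S)|\le\operatorname{dist}(f-g,\mathcal A)\le\|f-g\|_\infty$;
- (b) if $f\in\mathcal N_j$, then $\delta_f(S\cup\{j\})=\delta_f(S)$;
- (c) $\delta_{f_3}(S)\ge\frac18\sqrt{n|S|}$.

Property (a) is the triangle inequality.

For (b), the inequality $\ge$ follows from $\mathcal N_{S\cup\{j\}}\subset\mathcal N_S$. For the converse, consider the operator that sends $g$ to $y\mapsto g(y^{(0,j)})$. It is a contraction, it fixes $f$, and it maps $\mathcal N_S+\mathcal A$ into $\mathcal N_{S\cup\{j\}}+\mathcal A$.

For (c), we may assume $S\neq\emptyset$. Let $\epsilon\in\mathbb R^n$ have independent uniform signs on $S$ and zeros elsewhere. Each entry $Z$ of $H^\top\epsilon$ is a sum of $|S|$ independent signs. By Hölder's inequality,
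$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{|S|/3}.$$
We can therefore fix $\epsilon$ with $\|H^\top\epsilon\|_1\ge\frac n2\sqrt{|S|}$. Write $\epsilon=u-u'$ and $\operatorname{sign}(H^\top\epsilon)=v-v'$, where $u,u',v,v'\in\{0,1\}^n$ and $u,u'$ vanish outside $S$. The functional
$$\Lambda(f)=f(u,v)-f(u',v)-f(u,v')+f(u',v')$$
has norm at most $4$ and vanishes on $\mathcal N_S+\mathcal A$. Since $H^\top H=nI$, the model $f_3$ equals the bilinear form with matrix $n^{-1/2}H$, modulo $\mathcal A$. Thus
$$\Lambda(f_3)=n^{-1/2}\|H^\top\epsilon\|_1\ge\tfrac12\sqrt{n|S|},$$
and (c) follows.

**Second step (an auxiliary game).** For $b\in\{0,1\}^n$, define
$$\Phi_f(b):=\max_{S\subset[n],\ |S|\le K}\Big(\tau\sum_{i\in S}b_i-\delta_f(S)\Big),\qquad w(f):=\tau\mathbf 1-\operatorname{Sh}(\Phi_f).$$
Every marginal contribution in this game lies in $[0,\tau]$, so $w(f)\in[0,\tau]^n$. By (a) and Lemma 4.1, the map $w$ is $\pi$-Lipschitz, and it is unchanged when an additive model is added to $f$.

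For $|S|\le K$, property (c) gives $\delta_{f_3}(S)\ge n^{1/4}|S|/8\ge\tau|S|$. Hence $\Phi_{f_3}\equiv0$ and
$$w(f_3)=\tau\mathbf 1.\tag{6}$$

**Third step (ignored features get zero).** Let $\rho(f):=\operatorname{dist}(f-f_3,\mathcal A)$. We show that, for $j\le n$,
$$\rho(f)\le r\ \text{ and }\ f\in\mathcal N_j\quad\Longrightarrow\quad w(f)_j=0.\tag{7}$$
If $|S|=K$, then (a) and (c) give $\delta_f(S)\ge2r-r>\tau K$. Such a set has negative value in the definition of $\Phi_f(b)$, while the empty set has value zero. So every maximizer has fewer than $K$ elements.

Let $S$ be a maximizer at $b^{(0,j)}$. Then $S\cup\{j\}$ is feasible. By (b), its value at $b^{(1,j)}$ is $\Phi_f(b^{(0,j)})+\tau$. Thus every marginal contribution of $j$ equals $\tau$, which proves (7).

**Fourth step (making the sum zero).** Split $[n]$ into two halves $I_+$ and $I_-$. Let $m_\pm(f)\in[0,1]$ be the average of $w(f)_j/\tau$ over $I_\pm$. Define $z(f)\in\mathbb R^d$ by
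$$z(f)_j:=\begin{cases}\ \ m_-(f)\,w(f)_j&\text{if }j\in I_+,\\-m_+(f)\,w(f)_j&\text{if }j\in I_-,\\\ \ 0&\text{if }j>n.\end{cases}$$
The two halves sum to $\pm\frac{\tau n}2m_+m_-$, so $\sum_jz(f)_j=0$. Also, $\|z(f)\|_2\le\tau\sqrt n=r/2$.

Write $\Delta$ for the difference between the values at two models. By Cauchy–Schwarz, $\tau\sqrt{n/2}\,|\Delta m_\mp|\le\|\Delta w_{I_\mp}\|_2$. Therefore
$$\|\Delta z_{I_\pm}\|_2\le\|\Delta w_{I_\pm}\|_2+\tau\sqrt{n/2}\,|\Delta m_\mp|\le\sqrt2\,\|\Delta w\|_2.$$
Hence $\|\Delta z\|_2\le2\|\Delta w\|_2$, and $z$ is $2\pi$-Lipschitz.

**Last step (cutoff).** Set
$$\psi_3(f):=\max\{0,\,1-\rho(f)/r\}\;z(f).$$
Its entries sum to zero, and it is unchanged when an additive model is added to $f$. The function $\rho$ is $1$-Lipschitz and $\|z\|_2\le r/2$, so the Lipschitz constant of $\psi_3$ is at most $2\pi+\frac12<9$. Thus $\psi_3$ is a redistribution.

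It is `sensitive`: its entries beyond $n$ are always zero, it vanishes when $\rho(f)\ge r$, and (7) applies otherwise. Finally, (6) gives $m_\pm(f_3)=1$ and $\|\psi_3(f_3)\|_2=\tau\sqrt n=n^{3/4}/32$. ∎

### A.8 Proof of Theorem 2.1(ii)

The methods in (2) satisfy $\|\phi^+(f)-\phi^-(f)\|_2=\frac{2L}{45}\|\psi(f)\|_2$.

The models $f_1$ and $f_3$ are convex quadratic forms in $2n$ variables, and their Hessians have operator norm $2$. Their Lipschitz constants on $\mathcal X$ are therefore at most $2\sqrt{2n}\le3\sqrt n$. For $d\ge8$, Props. 4.1 and 4.2 provide the following pairs.

| Cells | $(\psi,f)$ | Norm of $\psi(f)$, at least | $M$ | $\operatorname{Lip}(f)$, at most |
|---|---|---|---|---|
| `Linearity`, all columns | $(\psi_1,f_1)$ | $\sqrt2\,n$ | $2$ | $3\sqrt n$ |
| `Sensitivity`, all columns | $(\psi_3,f_3)$ | $n^{3/4}/32$ | $2$ | $3\sqrt n$ |
| Both, smooth and convex | $(\psi_2,f_1)$ | $\sqrt{2n}$ | $2$ | $3\sqrt n$ |
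| Both, Lipschitz | $(\psi_2,f_2)$ | $\frac34n^{1/4}$ | not used | $3$ |

We have $n>d/8$, and $G\le2\operatorname{Lip}(f)$ whenever $\|a\|_2\le\operatorname{Lip}(f)$. This gives all nine lower bounds. For $2\le d<8$, the pair $(\psi_2,f_1)$ with $n=1$ serves for every cell, since the powers of $d$ are then bounded. None of these models is affine, because each $\psi$ vanishes on $\mathcal A$.

It remains to pass to ReLU networks. A Lipschitz model $f$ is a uniform limit of functions
$$y\mapsto\min_{z\in Z}\max_{\xi\in\Xi}\big\{f(z)+\operatorname{Lip}(f)\langle\xi,y-z\rangle\big\},$$
where $Z$ and $\Xi$ are finer and finer finite nets of $\mathcal X$ and of the unit sphere. A smooth convex model is a uniform limit of maxima of finitely many of its tangent planes, and these maxima are convex.

In both cases the approximants are finite minima and maxima of affine functions, hence ReLU networks, and their Lipschitz constants are at most $\operatorname{Lip}(f)$. Each $\psi$ is continuous in the sup norm, so a close enough approximant retains at least half of $\|\psi(f)\|_2$. This changes $c$ by at most a factor $2$. ∎
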